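# The Limits of Strong Completeness for Argument-Based Belief

Claude

*Autonomous unpublished manuscript*

**Abstract.** Burrieza and Yuste-Ginel gave a strongly complete axiomatisation of an awareness logic of basic beliefs and structured arguments, and asked whether their operator of argument-based belief can be axiomatised too. We show that strong completeness is lost, even with infinitary rules. Consequence from computably enumerable sets of premisses is $\Pi^1_2$-complete, and no Borel, or even $\mathbf\Sigma^1_2$, set of infinitary inferences is sound and strongly complete. This remains true for their fully aware agents. We then locate the boundary. Over any class of models, a countable strongly complete calculus, with auxiliary symbols allowed, exists iff the basic language has one and the iteration that defines the grounded extension has a uniform countable bound. We settle eighteen combinations of assumptions on awareness, defeasible rules and rebuttal: eight have such a calculus, and the lower bound holds in the other ten. Finally, under unrestricted rebuttal, finitely many schemas of the basic language define a class of agents over which validity itself is $\Pi^1_2$-complete.

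## 1 Introduction

Epistemic logic describes what an agent believes, and formal argumentation describes which of her reasons withstand criticism. Several logics combine the two by letting beliefs be the conclusions of surviving arguments. Some treat arguments semantically, as open sets of a topology [15]. The logic of Burrieza and Yuste-Ginel [4, 5] treats them as syntactic objects in the style of ASPIC⁺ [10], of which the agent may or may not be aware. Its basic fragment is axiomatised in [5], and the proof given there establishes strong completeness. The axiomatisation of argument-based belief is left open.

Anyone who tries to extend that theorem has two requirements to meet.

- **R1** *Defence must come to an end.* An argument does not support a belief if its defence needs an infinite regress of further arguments. This is the effect of using Dung's grounded extension [7].
- **R2** *Consequence must be derivable.* Whatever follows from a description of the agent, finite or not, can be derived from that description.

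One expects R1 to destroy compactness. That alone would be a familiar difficulty. Logics with iteration or common knowledge are not compact either, and they regain R2 through rules with infinitely many premisses [8, 13, 14]. We show that this remedy is unavailable for argument-based belief, and we determine which restrictions on the agent make it available again.

Section 2 recalls the logic and fixes a liberal notion of infinitary calculus. Section 3 contains the lower bounds. Section 4 characterises the classes of models that have a countable calculus, and completes the classification of the eighteen settings. Section 5 shows that, under unrestricted rebuttal, the reduction axioms of [5] cannot be extended to argument-based belief even with countable conjunctions. The two longest proofs are in the appendices.

## 2 An awareness logic and its infinitary calculi

We recall the definitions of [5]. Fix a countably infinite set of letters. The **language** $\mathcal L$ consists of a set $\mathsf F$ of formulas and a set $\mathsf A$ of arguments:

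$$\varphi::=p\mid\neg\varphi\mid(\varphi\wedge\varphi)\mid\Box\varphi\mid\mathsf{aware}(\alpha)\mid\mathsf{conc}(\alpha)=\varphi\mid\mathsf{strict}(\alpha)\mid\mathsf{undercuts}(\alpha,\alpha)\mid\mathsf{wellshap}(\alpha)$$

$$\alpha::=\langle\varphi\rangle\mid\langle\alpha_1,\dots,\alpha_n\twoheadrightarrow\varphi\rangle\mid\langle\alpha_1,\dots,\alpha_n\Rightarrow\varphi\rangle\qquad(n\ge1).$$

In each case $\varphi$ is the **conclusion** $\mathsf{Conc}(\alpha)$. The **subarguments** of $\alpha$ are $\alpha$ and the subarguments of the $\alpha_i$. Its **premisses** are the $\psi$ such that $\langle\psi\rangle$ is a subargument.

A **rule** is a tuple $R=((\varphi_1,\dots,\varphi_n),\varphi)$, with consequent $\varphi$. We write $\alpha^R$ for $\langle\langle\varphi_1\rangle,\dots,\langle\varphi_n\rangle\Rightarrow\varphi\rangle$. An argument **uses** $R$ if it has a subargument $\langle\alpha_1,\dots,\alpha_n\Rightarrow\varphi\rangle$ with $\mathsf{Conc}(\alpha_i)=\varphi_i$. It is **strict** if it uses no rule. A formula is **prime** if it is neither a negation nor a conjunction. Classical consequence $\vdash_0$ treats prime formulas as variables.

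A **model** is a tuple $M=(W,\mathcal B,\mathcal O,\mathcal D,\mathfrak n,\|\cdot\|)$ where:

- $W$ is a set of worlds and $\emptyset\ne\mathcal B\subseteq W$;
- $\mathcal O\subseteq\mathsf A$ is the awareness set;
- $\mathcal D$ is a set of accepted rules, each with $\{\varphi_1,\dots,\varphi_n,\varphi\}\nvdash_0\bot$ and $\{\varphi_1,\dots,\varphi_n\}\nvdash_0\varphi$;
- $\mathfrak n$ is a partial function from rules to letters, their **names**;
- $\|\cdot\|$ is a valuation.

An argument is **well-shaped** if all its $\twoheadrightarrow$-steps are $\vdash_0$-valid and all the rules it uses are accepted. The operators $\mathsf{aware}$, $\mathsf{conc}$, $\mathsf{strict}$ and $\mathsf{wellshap}$ express the corresponding properties. The formula $\Box\varphi$ is true iff $\varphi$ holds throughout $\mathcal B$. The formula $\mathsf{undercuts}(\alpha,\beta)$ is true iff the last step of $\beta$ is a $\Rightarrow$-step whose rule $R$ satisfies $\mathsf{Conc}(\alpha)=\neg\mathfrak n(R)$.

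An argument is **available** if it belongs to $\mathcal O$, is well-shaped, and $\Box\psi$ holds for each of its premisses $\psi$. Two formulas **conflict** if they are jointly $\vdash_0$-inconsistent. This is what the abbreviation $\varphi={\sim}\psi$ of [5] expresses. (One proof in [5] reads conflict more narrowly, as equivalence to the negation. All our proofs work under that reading too.) We say that $\alpha$ **defeats** $\beta$ if it undercuts a subargument of $\beta$ or rebuts $\beta$. There are two notions of rebuttal.

- **Unrestricted rebuttal**, the default in [5]: $\beta$ is not strict, and $\mathsf{Conc}(\alpha)$ conflicts with the conclusion of a subargument $\beta'$ of $\beta$, where $\alpha$ is strict or $\beta'$ is not.
- **Restricted rebuttal**: $\mathsf{Conc}(\alpha)$ conflicts with the consequent of a rule used by $\beta$.

Availability and defeat are expressed by formulas $\mathsf{av}(\alpha)$ and $\mathsf{defeat}(\alpha,\beta)$ of $\mathcal L$. Under either notion, strict arguments are undefeated, and whatever defeats a subargument of $\beta$ defeats $\beta$.

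The framework $AF^M$ consists of the available arguments and the defeat relation $\rightsquigarrow$ among them. Let $d(X)$ be the set of available arguments each of whose defeaters in $AF^M$ is defeated by an available member of $X$. Put $G_0=\emptyset$ and $G_{\xi+1}=d(G_\xi)$, taking unions at limits. The least $\xi$ with $G_\xi=G_{\xi+1}$ is the **grounding ordinal** of $M$ [1], and this $G_\xi$ is the **grounded extension**. It is conflict-free, and it is the least $X$ with $d(X)\subseteq X$ [7]. Its members are called **grounded**.

The language $\mathcal L^{\mathsf{AB}}$, with set of formulas $\mathsf F^{\mathsf{AB}}$, adds prime formulas $\mathsf B(\alpha,\varphi)$ for $\alpha\in\mathsf A$ and $\varphi\in\mathsf F$. These may occur under $\neg$, $\wedge$ and $\Box$. The formula $\mathsf B(\alpha,\varphi)$ is true iff $\alpha$ is grounded and concludes $\varphi$. We write $\mathsf B\alpha$ for $\mathsf B(\alpha,\mathsf{Conc}(\alpha))$, and $\models_{\mathcal C}$ for consequence over the pointed models of a class $\mathcal C$.

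**Calculi.** A **calculus** for one of the two languages consists of a countable set $E$ of expressions, containing the formulas of that language, and a set of **inferences** $(P,\chi)\in\wp(E)\times E$. We write $\Gamma\vdash\chi$ if $\chi$ lies in the least superset of $\Gamma$ closed under the inferences. The calculus is **adequate** over $\mathcal C$ if it is sound and strongly complete, that is, if $\vdash$ and $\models_{\mathcal C}$ agree on the language in question. It is **countable**, **Borel** or $\mathbf\Sigma^1_2$ if its set of inferences is, where $\wp(E)$ is identified with Cantor space. Boldface classes allow arbitrary real parameters.

**Interpretation.** Expressions outside the language are auxiliary symbols, and an inference may have infinitely many premisses. Rules that apply only to theorems, such as necessitation, are accommodated by taking all theorems as inferences without premisses. The usual $\omega$-rules give countable calculi. Every countable calculus, computable or not, is Borel, and every Borel calculus is $\mathbf\Sigma^1_2$.

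We use four classical facts [9, 11]. A **tree** is a nonempty prefix-closed subset of $\mathbb N^{<\mathbb N}$, and it is **well-founded** if it has no infinite branch.

- **(F1)** For each $\Sigma^1_2$ subset $S$ of $\mathbb N$ or of $\wp(\mathbb N)$ there are trees $T(z,X)$, computable uniformly from $z$ and $X\subseteq\mathbb N$, such that $z\in S$ iff some $T(z,X)$ is well-founded.
- **(F2)** The classes $\Sigma^1_2$ and $\mathbf\Sigma^1_2$ contain $\Pi^1_1$ and are closed under $\wedge$, $\vee$, number quantifiers and existential set quantifiers. The second is closed under Borel preimages. Some $\Sigma^1_2$ subset of $\wp(\mathbb N)$ has a complement that is not $\mathbf\Sigma^1_2$.
- **(F3)** An analytic well-founded relation on a standard Borel space has countable rank [9, Theorem 31.1].
- **(F4)** The set of well-founded trees is not Borel.

## 3 Argument-based beliefs without a calculus

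Three assumptions on awareness are mentioned in [5]: none, closure under subarguments, and full awareness ($\mathcal O=\mathsf A$). We combine them with three assumptions on rules: that finitely many are accepted, that the accepted rules bear finitely many distinct names, and none. A **setting** is one of the resulting nine classes together with a notion of rebuttal. Table 1 labels each setting as wild or tame.

| Rebuttal | Awareness | Finitely many rules | Finitely many names | Any rules |
|---|---|---|---|---|
| Unrestricted | arbitrary | wild | wild | wild |
| Unrestricted | closed under subarguments | tame | tame | wild |
| Unrestricted | full | tame | tame | wild |
| Restricted | arbitrary | tame | wild | wild |
| Restricted | closed under subarguments | tame | wild | wild |
| Restricted | full | tame | tame | wild |

*Table 1: The eighteen settings.*

**Theorem 1.** *In each wild setting, with class of models $\mathcal C$:*

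1. *Whether $\Gamma\models_{\mathcal C}\varphi$, given $\varphi$ and an index for a computably enumerable (c.e.) set $\Gamma\subseteq\mathsf F^{\mathsf{AB}}$, is $\Pi^1_2$-complete.*
2. *No $\mathbf\Sigma^1_2$ calculus for $\mathcal L^{\mathsf{AB}}$ is adequate over $\mathcal C$.*

*Both lower bounds hold already for premisses in $\mathcal L$ and one fixed conclusion $\neg\mathsf B\rho$.*

The proof is in Appendix A. It also shows that the set of all valid inferences is $\Pi^1_2$. That set is trivially an adequate calculus, so item 2 cannot be raised to $\Pi^1_2$. The top right entry of the table is the logic of all models. The bottom right entry is the setting in which [5, Proposition 1] obtains all the rationality postulates.

One ingredient of the proof is needed repeatedly. For trees it is due to Andrews and San Mauro [1].

**Lemma 1.** *Let $\rhd$ be a relation on a set $V$. Take arguments $a_s$ for $s\in V$ and $b_{st}$ for $s\rhd t$, whose only defeats are $a_t\rightsquigarrow b_{st}\rightsquigarrow a_s$. Then $a_s$ is grounded iff no infinite $\rhd$-path starts at $s$.*

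*Proof.* We have $a_s\in d(X)$ iff $a_t\in X$ for all $t$ with $s\rhd t$. Well-founded induction gives the direction from right to left. For the converse, let $X$ omit exactly the $a_s$ such that an infinite path starts at $s$. Then $d(X)\subseteq X$. ∎

Under unrestricted rebuttal, a single rule suffices to realise these frameworks. Fix distinct letters $p,q$ and put $\delta=\langle\langle q\rangle\Rightarrow p\rangle$. For prime formulas $x,y$ other than $p$ and $q$, define

$$[x,y]:=\big\langle\,\langle\delta,\langle\neg p\rangle\twoheadrightarrow\neg x\rangle,\ \delta,\ \langle\neg p\rangle\twoheadrightarrow y\,\big\rangle .$$

This argument is well-shaped whenever $\delta$ is. Its premisses are $q$ and $\neg p$, and its subarguments conclude $q$, $p$, $\neg p$, $\neg x$ and $y$. It undercuts nothing, since its conclusion is not a negation. Hence

$$[x',y']\text{ defeats }[x,y]\quad\text{iff}\quad y'=x.\tag{1}$$

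Given pairwise distinct such primes $x_s,y_s$, the arguments $a_s=[x_s,y_s]$ and $b_{st}=[y_t,x_s]$ therefore form the framework of Lemma 1.

Theorem 1 concerns infinite sets of premisses, but the obstacle also reaches single formulas. A **schema** is a formula of $\mathcal L$ containing metavariables for formulas and arguments, with no side conditions. By the strong completeness theorem of [5], the $\mathcal L$-consequences of the instances of finitely many schemas form a c.e. set. Argument-based belief behaves very differently.

**Theorem 2.** *Under unrestricted rebuttal, there is a finite set $\Theta$ of schemas such that $\mathcal L^{\mathsf{AB}}$-validity over the models of all instances of $\Theta$ is $\Pi^1_2$-complete. In particular, no lightface $\Sigma^1_2$ calculus is sound and even weakly complete for these models.*

The proof is in Appendix B.

## 4 Argument-based beliefs with a calculus

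We now characterise the classes over which countably many infinitary inferences are enough.

**Theorem 3.** *For either notion of rebuttal and any class $\mathcal C$ of models, the following are equivalent.*

1. *$\mathcal L^{\mathsf{AB}}$ has a countable adequate calculus over $\mathcal C$.*
2. *$\mathcal L$ has a countable adequate calculus over $\mathcal C$, and some countable ordinal bounds the grounding ordinals of all models in $\mathcal C$.*

*Proof.* (1 ⇒ 2) The given calculus is also adequate for $\mathcal L$, so only the bound needs proof. Let $K$ be the set of $\mathcal L^{\mathsf{AB}}$-theories of pointed models from $\mathcal C$. By adequacy, $\Gamma\in K$ iff both of the following hold:

- $\Gamma$ contains $\varphi$ or $\neg\varphi$ for every formula $\varphi$;
- some $D\subseteq E$ includes $\Gamma$, omits $\bot$ and is closed under the inferences.

Closure under countably many inferences is a Borel condition, so $K$ is analytic.

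Each $\Gamma\in K$ determines the defence function $d_\Gamma$ of its models through the formulas $\mathsf{av}$ and $\mathsf{defeat}$. It also determines their grounded extension $G_\Gamma=\{\alpha:\mathsf B\alpha\in\Gamma\}$. Both depend on $\Gamma$ in a Borel way. So the following relation on $\wp(\mathsf F^{\mathsf{AB}})\times\wp(\mathsf A)$ is analytic:

$$(\Gamma,X)\prec(\Gamma',Y)\quad\text{iff}\quad\Gamma=\Gamma'\in K,\ \ d_\Gamma(X)\subseteq Y,\ \text{ and }\ G_\Gamma\not\subseteq Y.$$

Suppose that $(\Gamma,X_0)\succ(\Gamma,X_1)\succ\cdots$, and let $Z=\bigcap_kX_k$. For every $k$ we have $d_\Gamma(Z)\subseteq d_\Gamma(X_{k+1})\subseteq X_k$. Thus $d_\Gamma(Z)\subseteq Z$, and so $G_\Gamma\subseteq Z\subseteq X_0$, a contradiction. Hence $\prec$ is well-founded, and by (F3) its rank is countable.

Now let $M\in\mathcal C$ have grounding ordinal $\mu$, and let $\Gamma$ be the theory of one of its worlds. Then $(\Gamma,G_\xi)\prec(\Gamma,G_\zeta)$ whenever $\xi<\zeta<\mu$. So the rank of $\prec$ bounds $\mu$.

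(2 ⇒ 1) Let $\lambda$ be the bound, and let $\mathsf C_0$ be the calculus for $\mathcal L$. Take new variables $\hat\chi$ for the expressions $\chi$ of $\mathsf C_0$, and new variables $\mathsf{in}_\xi(\alpha)$ and $\mathsf{out}_\xi(\alpha)$ for $\xi\le\lambda$ and $\alpha\in\mathsf A$. Let $E$ consist of the Boolean combinations of these variables and of formulas of $\mathcal L^{\mathsf{AB}}$.

| | Condition | Range |
|---|---|---|
| C1 | $\varphi\to\hat\varphi$ and $\neg\hat\bot$ | $\varphi\in\mathsf F$ |
| C2 | $\bigwedge_{\pi\in P}\hat\pi\to\hat\chi$ | $(P,\chi)$ in $\mathsf C_0$ |
| C3 | $\neg\mathsf{in}_\xi(\alpha)\leftrightarrow\bigwedge_{\zeta<\xi}\neg\mathsf{in}_\zeta(\alpha)$ | $\xi\le\lambda$ zero or a limit |
| C4 | $\neg\mathsf{out}_\xi(\beta)\leftrightarrow\bigwedge_\gamma\neg(\mathsf{in}_\xi(\gamma)\wedge\mathsf{defeat}(\gamma,\beta))$ | $\xi\le\lambda$ |
| C5 | $\mathsf{in}_{\xi+1}(\alpha)\leftrightarrow\mathsf{av}(\alpha)\wedge\bigwedge_\beta(\mathsf{av}(\beta)\wedge\mathsf{defeat}(\beta,\alpha)\to\mathsf{out}_\xi(\beta))$ | $\xi<\lambda$ |
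| C6 | $\mathsf B(\alpha,\varphi)\leftrightarrow\mathsf{in}_\lambda(\alpha)\wedge\mathsf{conc}(\alpha)=\varphi$ | $\varphi\in\mathsf F$ |
| C7 | $b\to(\psi\leftrightarrow\psi[\top/b])$ and $\neg b\to(\psi\leftrightarrow\psi[\bot/b])$ | $\psi\in\mathsf F^{\mathsf{AB}}$, $b$ of the form $\mathsf B(\alpha,\varphi)$ |

*Table 2: Conditions generating the calculus.*

Table 2 amounts to countably many **clauses** $\bigwedge P\to\chi$, where $\chi\in E$ and $P\subseteq E$ may be empty or infinite. An equivalence $\chi\leftrightarrow\bigwedge P$ contributes $\bigwedge P\to\chi$ and each $\chi\to\pi$ for $\pi\in P$. Our calculus has all tautologies, modus ponens and, for each clause and each $\theta\in E$, the inference

$$\text{from }\{\theta\to\pi:\pi\in P\}\text{ infer }\theta\to\chi .$$

For soundness, extend a pointed model from $\mathcal C$ to a Boolean valuation of $E$ as follows. Let $\hat\chi$ be true iff $\mathsf C_0$ derives $\chi$ from the $\mathcal L$-theory of the pointed model. Let $\mathsf{in}_\xi(\alpha)$ say that $\alpha\in G_\xi$, and let $\mathsf{out}_\xi(\alpha)$ say that a member of $G_\xi$ defeats $\alpha$. All clauses hold, C7 because $b$ has the same value at every world. So all inferences preserve truth.

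For completeness we use the standard witness construction [8, 14]. The deduction theorem holds: the set $\{\chi:\Gamma\vdash\sigma\to\chi\}$ is closed under the inferences, as one sees by replacing $\theta$ with $\sigma\wedge\theta$. Suppose that $\Gamma\nvdash\varphi$. Start from the consistent set $\Gamma\cup\{\neg\varphi\}$ and run through an enumeration of the clauses. At a clause $\bigwedge P\to\chi$, add $\chi$ if the current set derives every member of $P$. Otherwise add $\neg\pi$ for some underivable $\pi\in P$. Each step preserves consistency. By propositional compactness, some Boolean valuation $h$ satisfies all the sets constructed, and hence all the clauses.

By C1 and C2, $\mathsf C_0$ does not derive $\bot$ from the formulas of $\mathsf F$ that are true under $h$. So $h$ agrees on $\mathsf F$ with some $(M,w)$ where $M\in\mathcal C$. By C3–C5 and induction on $\xi$, it satisfies $\mathsf{in}_\xi(\alpha)$ iff $\alpha\in G_\xi$. Since $G_\lambda$ is the grounded extension, C6 extends the agreement to all $\mathsf B(\alpha,\psi)$. Eliminating these one at a time by C7 extends it to all of $\mathsf F^{\mathsf{AB}}$. Thus $\Gamma\not\models_{\mathcal C}\varphi$. ∎

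To apply the theorem we need bounds on grounding ordinals. The frameworks below may be infinite, and an argument may have infinitely many defeaters.

**Proposition 1.** *Let $M$ be a model.*

1. *If rebuttal is restricted and $M$ accepts $n<\omega$ rules, its grounding ordinal is at most $n+1$.*
2. *Suppose that the accepted rules bear $k<\omega$ distinct names. If rebuttal is unrestricted and $\mathcal O$ is closed under subarguments, or if rebuttal is restricted and $\mathcal O=\mathsf A$, the grounding ordinal is at most $k+2$.*

*Proof.* Write $G_j^+$ for the set of available arguments defeated by a member of $G_j$. This set determines $G_{j+1}$.

For the first item, let $Q_j$ be the set of accepted rules $R$ such that a member of $G_j$ concludes $\neg\mathfrak n(R)$ or has a conclusion in conflict with the consequent of $R$. Under restricted rebuttal, $G_j^+$ consists of the available arguments that use a rule in $Q_j$. The sets $Q_j$ increase, so $Q_j=Q_{j+1}$ for some $j\le n$. Then $G_{j+1}=G_{j+2}$.

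For the second item, let $N_j$ be the set of names $r$ of accepted rules such that a member of $G_j$ concludes $\neg r$. Let $D_j$ be the set of available arguments that are defeated by an available strict argument or use a rule with a name in $N_j$. We claim that $G_j^+=D_j$ for all finite $j\ge1$. The inclusion $\supseteq$ holds because available strict arguments lie in $G_1$.

We prove $\subseteq$ by induction on $j\ge0$, the case $j=0$ being trivial. Let $\alpha\in G_j$ defeat an available $\beta$. If $\alpha$ is strict or undercuts a subargument of $\beta$, then $\beta\in D_j$. Otherwise $\alpha$ is not strict, and its conclusion conflicts with that of a non-strict subargument $\beta'$ of $\beta$. Under either hypothesis, $\beta'$ is available.

- If rebuttal is unrestricted, then $\beta'$ rebuts $\alpha$. So a member of $G_{j-1}$ defeats $\beta'$.
- If rebuttal is restricted and $\mathcal O=\mathsf A$, let $\chi$ be the consequent of a rule used by $\alpha$. The argument $\eta=\langle\alpha,\beta'\twoheadrightarrow\neg\chi\rangle$ is available and defeats $\alpha$. So some $\gamma\in G_{j-1}$ defeats $\eta$. Every rule used by $\eta$ is used by $\alpha$ or by $\beta'$, so $\gamma$ defeats one of them. By conflict-freeness it defeats $\beta'$.

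In both cases $\beta\in G_{j-1}^+\subseteq D_{j-1}\subseteq D_j$, which proves the claim. Finally, $N_j=N_{j+1}$ for some $j$ with $1\le j\le k+1$, and then $G_{j+1}=G_{j+2}$. ∎

**Corollary 1.** *In each tame setting, $\mathcal L^{\mathsf{AB}}$ has a countable adequate calculus.*

*Proof.* By Proposition 1 we can take $\lambda=\omega$. Each tame class is a countable union of classes defined by sets $\Delta_i\subseteq\mathsf F$. Indeed, the awareness assumptions are expressed by formulas $\mathsf{aware}(\alpha)\to\mathsf{aware}(\beta)$ or $\mathsf{aware}(\alpha)$. The formulas $\neg\mathsf{wellshap}(\alpha^R)$ for $R\notin Q$ say that all accepted rules lie in a given finite set $Q$. The formulas $\mathsf{wellshap}(\alpha^R)\to\neg\mathsf{undercuts}(\langle\neg r\rangle,\alpha^R)$ for $r\notin N$ say that their names lie in a given finite set $N$.

In Table 2, replace C1 and C2 by all validities of $\mathcal L$, the clauses $k_i\to\varphi$ for $\varphi\in\Delta_i$, and $\bigwedge_i\neg k_i\to\bot$, where the $k_i$ are new variables. For soundness, let $k_i$ say that $\Delta_i$ holds. For completeness, the formulas of $\mathsf F$ true under $h$ now form a maximal consistent set that includes some $\Delta_i$. By the strong completeness theorem of [5], this set has a model, which lies in the class. The rest of the proof is unchanged. ∎

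**Interpretation.** Neither notion of rebuttal is uniformly simpler than the other. With arbitrary awareness and finitely many rules, only the restricted notion is tame. With awareness closed under subarguments and finitely many names, only the unrestricted one is.

## 5 Dynamics without reduction

Four actions are studied in [5]. The first two add an argument to $\mathcal O$ or remove one from it. The third adds to $\mathcal D$ a rule that meets the two conditions on accepted rules. The fourth restricts the model to the worlds satisfying $\varphi$, provided that $\varphi\wedge\Diamond\varphi$ holds. Over $\mathcal L$, reduction axioms eliminate the corresponding modalities.

**Proposition 2.** *Assume unrestricted rebuttal. For each of the four kinds of action, some formula $[\mathsf{act}]\mathsf B\rho$ is not equivalent, over all models, to any formula built from $\mathcal L^{\mathsf{AB}}$ by $\neg$, $\Box$ and countable conjunctions.*

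*Proof.* Take distinct new letters $x_s,y_s$ for $s\in\mathbb N^{<\mathbb N}$, and put $\rho=[x_\emptyset,y_\emptyset]$. For a tree $T$, consider a model with one world $w$, where $q$ is true and $p$ false, and with the rule of $\delta$ as its only accepted rule. Let $\mathcal O$ consist of all $[x_s,y_s]$ and of the $[y_{si},x_s]$ with $si\in T$. Obtain $N_T$ from it as follows.

- For accepting a rule, empty $\mathcal D$. The action accepts the rule of $\delta$.
- For an announcement, add to $W$ and $\mathcal B$ a world where $q$ is false. The action announces $q$.
- For acquiring an argument, replace $q$ by $\mathsf{aware}(\langle p\rangle)$ in $\delta$ and in its rule. The action acquires $\langle p\rangle$.
- For forgetting, replace $q$ likewise by $\neg\mathsf{aware}(\langle p\rangle)$ and put $\langle p\rangle$ in $\mathcal O$. The action forgets $\langle p\rangle$.

The argument $\langle p\rangle$ is never available, and (1) still holds for the letters $x_s,y_s$. So, by Lemma 1, $N_T,w\models[\mathsf{act}]\mathsf B\rho$ iff $T$ is well-founded.

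Before the action no argument is available, so every $\mathsf B(\alpha,\varphi)$ is false in $N_T$. The truth of $\mathsf{aware}(\alpha)$ depends on the membership in $T$ of at most one sequence, and the other components of $N_T$ do not depend on $T$. By induction, each static infinitary formula is true at a given world for a Borel set of trees. Now apply (F4). ∎

## 6 Concluding remarks

**Closely related work.** The closest earlier result is the theorem of Andrews and San Mauro [1] that grounded acceptance in computable abstract frameworks is $\Pi^1_1$-complete. We borrowed their tree frameworks. They also use a boundedness argument, to bound the grounding ordinal of a single computable framework. Finitary frameworks are treated in [2, 16]. These results concern one fully specified framework, and do not imply Theorem 1. The correct verdicts about fully specified frameworks form the union of a $\Pi^1_1$ set and a $\Sigma^1_1$ set, so a $\Sigma^1_2$ calculus could adopt them all as inferences. Our bound comes from partial descriptions of the agent.

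The passage from $\Pi^1_1$ to $\Sigma^1_2$ by projection is classical, and so is the use of complexity bounds to exclude effective $\omega$-rules; see [12] for a recent instance. The witness construction in Theorem 3 follows [8, 14]. The counterargument $\eta$ in Proposition 1 is of the kind used in proofs of the rationality postulates [6, 10]. Appendix B uses the link between random assignment and well-foundedness studied in [3]. In contrast with our results, the topological notion of argument-based belief in [15] has a finitary axiomatisation, in a language that does not name arguments.

**Future work.** Our results do not exclude a weakly complete system for the class of all models. Theorem 2 only shows that weak completeness need not survive the addition of finitely many schemas. We proved that theorem, and Proposition 2, for unrestricted rebuttal only. Finally, our positive results use auxiliary symbols, and we have not determined which classes of agents can do without them.

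## Appendix A (Proof of Theorem 1)

We first bound derivability and consequence from above. We then show that each wild setting can describe an arbitrary tree and test its well-foundedness. The lower bound follows by describing a compact family of trees at once.

**Upper bounds.**

**Lemma 2.** *The relation $\vdash$ of a $\mathbf\Sigma^1_2$ calculus is $\mathbf\Sigma^1_2$, and likewise for lightface $\Sigma^1_2$. In every setting, $\models_{\mathcal C}$ is $\Pi^1_2$.*

*Proof.* We have $\Gamma\vdash\chi$ iff there are a set $D\ni\chi$, a well-founded relation $<$ on $D$ and sets $P_e$ such that, for each $e\in D\setminus\Gamma$, the pair $(P_e,e)$ is an inference and $P_e\subseteq\{e'\in D:e'<e\}$. For one direction, order expressions by the stage at which they enter the closure of $\Gamma$. For the other, use induction on $<$. Well-foundedness is $\Pi^1_1$, so the first claim follows from (F2).

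Every pointed model has an equivalent countable submodel. Keep the designated world and, for each formula that fails somewhere in $\mathcal B$, a world of $\mathcal B$ where it fails. By induction this preserves the formulas of $\mathcal L$, hence the framework, and hence all formulas. It also preserves membership in $\mathcal C$.

So $\Gamma\not\models_{\mathcal C}\varphi$ iff there are a countable model in $\mathcal C$, a set $G$ of arguments and a truth assignment such that:

- the assignment obeys the truth clauses, with $\mathsf B$ interpreted by $G$;
- it makes $\Gamma\cup\{\neg\varphi\}$ true at some world;
- $G$ is the least $X$ with $d(X)\subseteq X$.

The last condition is $\Pi^1_1$ and all the others are arithmetical. ∎

**Transfer lemma.** The next lemma handles agents who are aware of many arguments besides the intended ones.

**Lemma 3.** *Let $H$ be an abstract framework, and let $\ell$ assign a set of nodes of $H$ to each argument of $AF^M$. Suppose that:*

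- *(a) if $\alpha\rightsquigarrow\beta$, then $u\rightsquigarrow v$ in $H$ for some $u\in\ell(\alpha)$ and $v\in\ell(\beta)$;*
- *(b) if $u\rightsquigarrow v$ in $H$, then some available $e_{uv}$ with $\ell(e_{uv})=\{u\}$ defeats every available $\beta$ with $v\in\ell(\beta)$.*

*Then an available $\alpha$ is grounded iff all members of $\ell(\alpha)$ are grounded in $H$.*

*Proof.* Let $G$ and $J$ be the grounded extensions of $AF^M$ and $H$, and put $G'=\{\alpha:\ell(\alpha)\subseteq J\}$. Let $\alpha\in d(G')$, $v\in\ell(\alpha)$ and $u\rightsquigarrow v$. Then $e_{uv}$ defeats $\alpha$, so it is defeated by a member of $G'$. By (a), a member of $J$ defeats $u$. Thus $J$ defends $v$, and $v\in J$. This shows that $d(G')\subseteq G'$, so $G\subseteq G'$.

Conversely, let $J'$ be the set of nodes $v$ such that, whenever $u\rightsquigarrow v$, every available $\beta$ with $u\in\ell(\beta)$ is defeated by a member of $G$. By (a), $\ell(\alpha)\subseteq J'$ implies $\alpha\in d(G)=G$. Suppose that $J'$ defends $v$ and that $u\rightsquigarrow v$. Choose $t\in J'$ with $t\rightsquigarrow u$. Then $e_{tu}\in G$, and it defeats every available $\beta$ with $u\in\ell(\beta)$. So $v\in J'$. It follows that $J\subseteq J'$, and hence $G'\subseteq G$. ∎

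**Encoding trees.** For a tree $T$, let $H_T$ be the framework of Lemma 1 with $V=\mathbb N^{<\mathbb N}$, where $s\rhd t$ iff $t\in T$ and $t=si$ for some $i$. Write $b_t$ for $b_{st}$. Then $a_\emptyset$ is grounded in $H_T$ iff $T$ is well-founded. Each $H_T$ is an induced subframework of the framework $H$ of the full tree.

**Lemma 4.** *For each wild setting there are a c.e. set $\Delta\subseteq\mathsf F$, a computable family of formulas $\tau_t\in\mathsf F$ indexed by the nonempty sequences, and an argument $\rho$ with the following property. For every tree $T$, the set*

$$\Delta_T=\Delta\cup\{\tau_t:t\in T\}\cup\{\neg\tau_t:t\notin T\}$$

*has a model in the class of the setting, and each of its models satisfies $\mathsf B\rho$ iff $T$ is well-founded.*

*Proof.* The statement passes from a class to any larger one, so three constructions cover the ten settings.

*(i) Unrestricted rebuttal and one rule.* Take distinct new letters $x_s,y_s$. Let $\Delta$ contain:

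- $\Box q$, $\Box\neg p$ and $\mathsf{wellshap}(\delta)$;
- $\mathsf{aware}([x_s,y_s])$ for all $s$;
- $\neg\mathsf{aware}(\alpha)$ for all $\alpha$ not of the form $[x_s,y_s]$ or $[y_{si},x_s]$.

Put $\tau_{si}=\mathsf{aware}([y_{si},x_s])$ and $\rho=[x_\emptyset,y_\emptyset]$. By (1), the framework of any model of $\Delta_T$ is isomorphic to $H_T$. There is such a model with $\mathcal D=\{((q),p)\}$ and one world, where $q$ is true and $p$ false.

In the other two constructions, take distinct new letters $c_v,r_v$ for the nodes $v$ of $H$. Put

$$R_v=((q),c_v),\qquad\delta_v=\alpha^{R_v},\qquad\tau_t=\mathsf{wellshap}(\delta_{b_t}),\qquad\rho=\delta_{a_\emptyset}.$$

In both, $\Delta$ contains $\Box q$ and every $\mathsf{wellshap}(\delta_{a_s})$. So a model of $\Delta_T$ accepts $R_v$ iff $v$ is a node of $H_T$. For available $\alpha$, let $\ell(\alpha)=\{v:\alpha\text{ uses }R_v\}$. It suffices to verify the hypotheses of Lemma 3 for $H_T$ and to exhibit a model.

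*(ii) Restricted rebuttal, closure under subarguments and no names.* For $u\rightsquigarrow v$ in $H$, let

$$e_{uv}=\langle\delta_u,\langle c_u\to\neg c_v\rangle\twoheadrightarrow\neg c_v\rangle .$$

Add to $\Delta$:

- $\Box(c_u\to\neg c_v)$ for $u\rightsquigarrow v$;
- all formulas $\neg\mathsf{undercuts}(\alpha,\beta)$;
- the awareness literals saying that $\mathcal O$ consists exactly of the subarguments of the $\delta_v$ and the $e_{uv}$.

Since $H$ has no loops, the only conclusion of a member of $\mathcal O$ that can conflict with $c_v$ is $\neg c_v$. So the defeats in $AF^M$ are exactly those from an available $e_{uv}$ to the available arguments using $R_v$. This gives (a) and (b). For a model, take one world where $q$ is true and all $c_v$ are false, and let $\mathfrak n$ be empty.

*(iii) Full awareness and either rebuttal.* Add to $\Delta$:

- $\mathsf{aware}(\alpha)$ for every $\alpha$;
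- $\neg\mathsf{wellshap}(\alpha^R)$ for every rule $R$ other than the $R_v$;
- $\mathsf{undercuts}(\langle\neg r_v\rangle,\delta_v)$ for every $v$, which says that $\mathfrak n(R_v)=r_v$;
- $\Box(c_u\to\neg r_v)$ for $u\rightsquigarrow v$;
- $\Diamond\bigwedge_{u\in U}c_u$ for every finite set $U$ of nodes;
- $\Diamond(r_v\wedge\bigwedge_{u\in U}c_u)$ whenever $U$ is finite and no member of $U$ defeats $v$.

By induction on an available $\alpha$, its conclusion holds at each world of $\mathcal B$ that satisfies $c_u$ for all $u\in\ell(\alpha)$. So the conclusions of two available arguments never conflict. Subarguments of available arguments are available, and therefore $AF^M$ contains no rebuttals of either kind.

Thus, if $\alpha\rightsquigarrow\beta$, then $\alpha$ concludes $\neg r_v$ for some $v\in\ell(\beta)$. By the last group of formulas, some member of $\ell(\alpha)$ must defeat $v$. This is (a). For (b), take $e_{uv}=\langle\delta_u,\langle c_u\to\neg r_v\rangle\twoheadrightarrow\neg r_v\rangle$.

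For a model, let $W=\mathcal B$ consist of the finite sets $U$ of nodes. At $U$, make $q$ true, make $c_u$ true iff $u\in U$, and make $r_v$ true iff no member of $U$ defeats $v$. Choose $\mathcal O$, $\mathcal D$ and $\mathfrak n$ as $\Delta_T$ prescribes. ∎

**The reduction.** Let $S$ be $\Sigma^1_2$, with trees $T(z,X)$ as in (F1). Enumerate the nonempty sequences as $t_0,t_1,\dots$. Let $\theta^z_k$ be the Boolean combination of $\tau_{t_0},\dots,\tau_{t_k}$ saying that their truth values match membership in $T(z,X)$ for some $X$. Since $\wp(\mathbb N)$ is compact, a finite search finds a bound on the part of $X$ needed to decide these $k+1$ memberships. So $\theta^z_k$ is computable from $z$ and $k$. Put

$$\Gamma_z=\Delta\cup\{\theta^z_k:k\in\mathbb N\}.$$

The set $\{T(z,X):X\subseteq\mathbb N\}$ is a continuous image of a compact space, and hence closed. A pointed model therefore satisfies $\Gamma_z$ iff it satisfies $\Delta_{T(z,X)}$ for some $X$. By Lemma 4,

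$$z\notin S\quad\text{iff}\quad\Gamma_z\models_{\mathcal C}\neg\mathsf B\rho.\tag{2}$$

For item 1, take $S\subseteq\mathbb N$ to be $\Sigma^1_2$-complete. The sets $\Gamma_z$ are uniformly c.e., so (2) gives hardness. Lemma 2 gives membership.

For item 2, take $S\subseteq\wp(\mathbb N)$ whose complement is not $\mathbf\Sigma^1_2$. The map $z\mapsto\Gamma_z$ is Borel. If a $\mathbf\Sigma^1_2$ calculus were adequate, then (2), Lemma 2 and (F2) would make the complement of $S$ a $\mathbf\Sigma^1_2$ set, a contradiction. ∎

## Appendix B (Proof of Theorem 2)

We describe the runs of a machine by schemas, and use further schemas to keep unintended arguments from interfering.

**The machine.** Let $S\subseteq\mathbb N$ be $\Sigma^1_2$-complete, with trees $T(n,X)$ as in (F1). Consider register machines with an oracle $X$ and finitely many transitions between states. Each transition applies one of the six operations of Table 3 to one register. A run halts when no transition is enabled.

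Fix such a machine that, on input $n$, repeatedly guesses a number, appends it to a stored sequence, and halts as soon as the sequence leaves $T(n,X)$. Then $n\in S$ iff, for some oracle, the machine has no infinite run on input $n$.

Represent the number $k$ by $p$ preceded by $k$ negations. Take a new letter $s_i$ for each state $i$. Represent a configuration by $s_i\wedge(\varphi_1\wedge(\cdots\wedge\varphi_m))$, where the $\varphi_j$ represent the contents of the $m$ registers. The oracle is represented by

$$o(\varphi):=\mathsf{aware}(\langle\langle q\rangle\twoheadrightarrow\Box\varphi\rangle).$$

The argument occurring in $o(\varphi)$ is never well-shaped.

| Operation | Register before | Register after | Guard |
|---|---|---|---|
| increment | $\varphi$ | $\neg\varphi$ | $\top$ |
| decrement, if positive | $\neg\varphi$ | $\varphi$ | $\top$ |
| proceed if zero | $p$ | $p$ | $\top$ |
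| guess | $\varphi$ | $\psi$ | $\top$ |
| proceed if in the oracle | $\varphi$ | $\varphi$ | $o(\varphi)$ |
| proceed if not in the oracle | $\varphi$ | $\varphi$ | $\neg o(\varphi)$ |

*Table 3: Operations as patterns.*

**The schemas.** For any formula $\chi$, let $x_\chi=\Box(p\wedge\chi)$ and $y_\chi=\Box(q\wedge\chi)$. These primes are pairwise distinct. Put $a(\chi)=[x_\chi,y_\chi]$ and $b(\chi,\chi')=[y_{\chi'},x_\chi]$. We use two abbreviations:

$$\mathsf{hit}(\alpha,\psi,\sigma):=\mathsf{aware}(\alpha)\wedge\mathsf{wellshap}(\alpha)\wedge\mathsf{conc}(\alpha)=\psi\wedge\psi={\sim}\sigma,$$

$$\alpha\doteq\beta\ :=\ \mathsf{conc}(\langle\mathsf{aware}(\alpha)\rangle)=\mathsf{aware}(\beta).$$

The second is true iff $\alpha$ and $\beta$ are the same argument. The set $\Theta$ consists of the following schemas.

- **(T1)** $\Box q\wedge\Box\neg p\wedge\mathsf{wellshap}(\delta)\wedge\neg\mathsf{undercuts}(\alpha,\delta)$.
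- **(T2)** $\mathsf{aware}(a(\chi))$.
- **(T3)** $\neg\mathsf{hit}(\alpha,\psi,\sigma)$, one schema for each choice of $\sigma$ among $q$, $p$, $\neg p$ and $x_\chi$.
- **(T4)** $\mathsf{hit}(\alpha,\psi,\neg y_\chi)\to\alpha\doteq a(\chi)$.
- **(T5)** $g\to\mathsf{aware}(b(c,c'))$, one schema for each transition. Here $c$ and $c'$ are configuration patterns with the source and target states of the transition. The guard $g$ and the affected register are as in Table 3. Every other register holds its own metavariable, the same in $c$ and $c'$.

Each instance has the same truth value at all worlds of a model. So validity over the models of $\Theta$ is consequence from a c.e. set, which is $\Pi^1_2$ by Lemma 2. Let $c_0$ represent the initial configuration on input $n$. We show that $n\in S$ iff $\mathsf Ba(c_0)$ holds in some model of $\Theta$.

**From models to oracles.** Let $M$ satisfy $\Theta$ and $\mathsf Ba(c_0)$. Let $X$ be the set of numbers whose representation $\varphi$ makes $o(\varphi)$ true. Suppose that $c_0,c_1,\dots$ represents an infinite run with oracle $X$.

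By T1, T2 and T5, all $a(c_k)$ and $b(c_k,c_{k+1})$ are available. By (1), $b(c_k,c_{k+1})$ defeats $a(c_k)$. By T1, no subargument of $b(c_k,c_{k+1})$ is undercut. Its subarguments conclude $q$, $p$, $\neg p$, $x_{c_k}$ and $\neg y_{c_{k+1}}$. So, by T3 and T4, its only available defeater is $a(c_{k+1})$.

Hence the set $Z$ of all arguments other than the $a(c_k)$ satisfies $d(Z)\subseteq Z$. This contradicts $\mathsf Ba(c_0)$. There is therefore no infinite run with oracle $X$, and $n\in S$.

**From oracles to models.** Suppose that there is no infinite run on input $n$ with oracle $X$. Write $|\varphi|$ for the number of leading negations of $\varphi$. Take one world, where $q$ is true and $p$ false, with $\mathcal D=\{((q),p)\}$ and $\mathfrak n$ empty. Let $\mathcal O$ consist of:

- the arguments $\langle\langle q\rangle\twoheadrightarrow\Box\varphi\rangle$ with $|\varphi|\in X$, which fixes the values of the guards;
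- all $a(\chi)$;
- the $b(c,c')$ occurring in instances of T5 whose guard is true.

Then T1, T2 and T5 hold. Every well-shaped member of $\mathcal O$ concludes some $x_\chi$ or $y_\chi$, and only $a(\chi)$ concludes $y_\chi$. So T3 and T4 hold too.

By (1), $AF^M$ is the framework of Lemma 1 for the relation on $\mathsf F$ given by $\chi\rhd\chi'$ iff $b(\chi,\chi')\in\mathcal O$. Applying $|\cdot|$ to the registers turns each $\rhd$-step into a step of the machine with oracle $X$. So no infinite $\rhd$-path starts at $c_0$, and $\mathsf Ba(c_0)$ holds.

Thus $\neg\mathsf Ba(c_0)$ is valid over the models of $\Theta$ iff $n\notin S$, which proves $\Pi^1_2$-completeness. By Lemma 2, the theorems of a lightface $\Sigma^1_2$ calculus form a $\Sigma^1_2$ set, so they cannot be exactly these validities. ∎
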